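# An infeasible proximal bundle method for properly Pareto solutions of pseudoconvex multi-objective problems without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multi-objective problems in $R^n$ whose objectives and constraint are $f^\circ$-pseudoconvex. We assume that the least constraint violation is attained and that certain level sets are bounded, but we impose no constraint qualification. We give an infeasible proximal bundle method whose objective vectors converge from every starting point. Every accumulation point is a properly Pareto solution, with a prescribed trade-off bound, among the points of least violation. The accumulation points lie in a convex set of dimension at most $\max\{n-2,0\}$. The whole sequence converges if $n\le2$, if Slater's condition holds, or if a Hölder error bound holds. The dimension bound and, for at least two objectives and three variables, the range of the trade-off bound are optimal among methods using local information on the constraint, even under an Abadie-type constraint qualification. The results concern convergence, not computational efficiency.

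**Keywords** Multi-objective optimization · Bundle method · Proper efficiency · Constraint qualification

**Mathematics Subject Classification** 90C29 · 90C26 · 49J52

## 1 Introduction

We consider the problem

$$\text{(MOP)}\qquad \min\ F(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad c(x)\le0,$$

where $f_1,\dots,f_p,c:R^n\to R$ are locally Lipschitz. No feasible point is given, and the feasible set $C$ may be empty. We therefore work with the set $C^*$ of minimizers of $\max\{c,0\}$, which equals $C$ whenever $C\ne\emptyset$.

Bundle methods usually treat (MOP) through an improvement function [11, 13, 14]. For one convex objective, Sagastizábal and Solodov [17] showed that this device also permits infeasible starting points. Pang, Meng and Yang [16] proposed infeasible methods of this kind for (MOP). Their main result [16, Theorem 3.5] assumes $f^\circ$-pseudoconvex data and the Abadie-type constraint qualification (2.1) below, and it describes a limit $\bar x$ of the stability centers. A feasible limit is weakly Pareto, and an infeasible limit minimizes $c$ if the limiting penalty parameter is large enough. The proof works along a subsequence and does not establish convergence of the iterates or of the objective vectors.

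Stronger conclusions are known in other settings. For unconstrained quasiconvex problems, the proximal point method of [1] converges to a Pareto–Clarke critical point. Weakly Pareto sets of strictly quasiconvex problems are approximated in the objective space in [19]. Properly Pareto sets are approximated by branch and bound, using known Lipschitz constants, in [20].

The closest work without constraint qualifications concerns one convex objective. Solodov's bundle method [18] drives the distance to the solution set to zero, and convergence of the iterates of diagonal methods is known under growth conditions on the constraint [4]. With one objective the optimal value is unique. With several objectives there is generally a continuum of optimal vectors, so even the convergence of $F(x^k)$ is an issue.

This paper improves the theorem of [16] by means of a new infeasible method. We assume $f^\circ$-pseudoconvexity, $C^*\neq\emptyset$, and a level-boundedness condition that holds, for example, when $C^*$ is bounded. For any prescribed $M>1$, Theorem 3.1 gives the following without a constraint qualification.

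- The sequence $\{F(x^k)\}$ converges, and every accumulation point $\bar x$ lies in $C^*$ and satisfies
$$\sum_{i=1}^p\big(f_i(\bar x)-f_i(x)\big)^+\le M\sum_{i=1}^p\big(f_i(x)-f_i(\bar x)\big)^+\quad\text{for all }x\in C^*,\tag{1.1}$$
where $t^+=\max\{t,0\}$. Thus $\bar x$ is properly Pareto, and not merely weakly Pareto.
- The accumulation points lie in a convex set of dimension at most $\max\{n-2,0\}$.
- The whole sequence converges if $n\le2$, if $C^*$ has an interior point, or if a Hölder error bound holds.

Theorem 4.1 shows, for $n\ge3$, that no method using local information on $c$ can lower the dimension $n-2$ or, when $p\ge2$, allow $M=1$. This remains true under the constraint qualification of [16]. Our iterations are expensive, and their cost is exponential in $p$. We do not claim that the algorithms of [16] have the properties above, or that our method is faster than they are.

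Section 2 collects the assumptions and basic facts. Section 3 presents the method and its convergence, Section 4 proves sharpness, and Section 5 concludes.

## 2 Preliminaries

Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)^T\in R^p$. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $e_1,\dots,e_n$ for the coordinate vectors of $R^n$. The Clarke directional derivative and subdifferential [5] are

$$f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}t,\qquad \partial f(x)=\{g\mid \langle g,d\rangle\le f^\circ(x;d)\ \forall d\}.$$

**Definition 2.1** [13] A locally Lipschitz function $f$ is *$f^\circ$-pseudoconvex* if $f(y)<f(x)$ implies $f^\circ(x;y-x)<0$.

Convex functions have this property. By [5, Proposition 2.3.12], it is preserved by finite maxima.

**Definition 2.2** A point $\bar x\in X$ is a *Pareto solution* on $X$ if no $x\in X$ has $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$. It is *weakly Pareto* if no $x\in X$ is strictly better in every objective. A Pareto solution is *properly Pareto* with constant $M'$ [7] if, whenever $x\in X$ and $f_i(x)<f_i(\bar x)$, some index $l$ satisfies
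$$0<f_i(\bar x)-f_i(x)\le M'\big(f_l(x)-f_l(\bar x)\big).$$

Inequality (1.1) implies that $\bar x$ is properly Pareto on $C^*$ with constant $(p-1)M$. Indeed, if its left side is positive, its right side has at most $p-1$ nonzero terms. For $M=1$, it says that $\bar x$ minimizes $\mathbf 1^TF$ on $C^*$.

Let $T_C(x)$ be the contingent cone. The constraint qualification of [16] is

$$\{d\mid c^\circ(x;d)\le0\}\subseteq T_C(x).\tag{2.1}$$

We use it only in Section 4. Put $h=\max\{c,0\}$ and $h^*=\inf h$, so that $C^*=\{x\mid c(x)\le h^*\}$.

**Assumption 2.1** The functions $f_1,\dots,f_p,c$ are $f^\circ$-pseudoconvex, and $C^*\ne\emptyset$.

**Assumption 2.2** For every $\alpha\in R$ there is $\tau>h^*$ such that $\{x\mid \mathbf 1^TF(x)\le\alpha,\ c(x)\le\tau\}$ is bounded.

We say that a *Hölder error bound* holds if, for every bounded set, there are $\gamma,\theta>0$ such that on this set

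$$\operatorname{dist}(x,C^*)\le\gamma\,(h(x)-h^*)^\theta.\tag{2.2}$$

By the Łojasiewicz inequality [3], this is the case when $c$ is subanalytic and $C^*\neq\emptyset$.

**Lemma 2.1** *Let $f$ be $f^\circ$-pseudoconvex. If $f(y)<f(x)$, then $\langle g,y-x\rangle<0$ for all $g\in\partial f(x)$, and for all small $t>0$,*
$$f(x+t(y-x))<f(x)<f(x-t(y-x)).\tag{2.3}$$
*Moreover, the sublevel sets of $f$ are convex.*

*Proof* We have $\langle g,y-x\rangle\le f^\circ(x;y-x)<0$. The difference quotients with base points $x$ and $x-t(y-x)$ give (2.3). Suppose that the maximum of $f$ on a segment exceeds both end values. Then the second inequality in (2.3) fails for a maximizer $x$ and an endpoint $y$. Hence the sublevel sets are convex. □

**Lemma 2.2** *Under Assumption 2.1, each of the following implies Assumption 2.2:*

(i) *$C^*$ is bounded;*

(ii) *each $f_i$ is bounded below, and $\{x\in C^*\mid F(x)\le w\}$ is bounded for every $w\in R^p$.*

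*Proof* Fix $x^*\in C^*$ and $\alpha\in R$. In case (i), put $X_\tau=\{c\le\tau\}$. In case (ii), choose $w\ge F(x^*)$ such that $\mathbf 1^TF(x)\le\alpha$ implies $F(x)\le w$, and put $X_\tau=\{c\le\tau,\ F\le w\}$.

As $\tau\downarrow h^*$, these closed convex sets decrease to a bounded set containing $x^*$. Take a sphere centered at $x^*$ that strictly encloses this set. By compactness, some $X_\tau$ with $\tau>h^*$ misses the sphere. By convexity, that $X_\tau$ is bounded. □

## 3 An infeasible multi-objective proximal bundle method

Assumption 2.1 holds throughout this section. The method searches the set of attainable targets

$$A=F(C^*)+R^p_+.$$

We first construct a bundle procedure that tests targets approximately. We then combine the tests with proximal steps in the objective space. We use the parameters

$$\varepsilon_k=4^{-k}\quad(k\ge0),\qquad \rho_k=2^{-k^2},\qquad \delta_k=\frac{\rho_k^2}{2k\sqrt n}\quad(k\ge1).$$

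Note that $\rho_k^\theta=o(\varepsilon_k)$ for every $\theta>0$.

### 3.1 The bundle procedure

Linearizations of a pseudoconvex function need not be minorants, but by Lemma 2.1 they give valid cuts for its sublevel sets. We use these cuts in a projection subproblem of Haugazeau type [8], as in the level bundle methods of [2]. The comparison with an inscribed ball is standard in quasiconvex minimization; see [12].

Fix a starting point $x^0\in R^n$. Let $\varphi$ be the maximum of finitely many $f^\circ$-pseudoconvex functions, called its pieces, and let $\delta,R>0$.

**The procedure $\mathcal B(\varphi,\delta,R)$.** Set $y^0=x^0$. At the trial point $y^l$, compute a subgradient $g^l$ of an active piece, and stop if $g^l=0$. Otherwise choose a bundle $J_l\subseteq\{0,\dots,l\}$ containing $l$, and solve

$$\begin{aligned}\min\ &\tfrac12\|y-x^0\|^2\\ \text{s.t. }&\langle g^i,y-y^i\rangle\le-\delta\|g^i\|,\quad i\in J_l,\\ &\langle y^l-x^0,y-y^l\rangle\ge0.\end{aligned}\tag{3.1}$$

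Stop if (3.1) is infeasible or its solution is outside $B(x^0,R)$. Otherwise the solution is the next trial point $y^{l+1}$.

The last constraint is the aggregate cut. The choice $J_l=\{l\}$ is allowed.

**Lemma 3.1** *The procedure produces at most $1+R^2/\delta^2$ trial points. If $a\in B(x^0,R)$ and $\varphi\le\beta$ on $B(a,\delta)$, then some trial point $y$ has $\varphi(y)\le\beta$. The first such point satisfies $\|y-x^0\|\le\|a-x^0\|$.*

*Proof* The newest cut gives $\|y^{l+1}-y^l\|\ge\delta$. The aggregate cut then gives $\|y^{l+1}-x^0\|^2\ge\|y^l-x^0\|^2+\delta^2$, which proves the first claim.

Suppose that $\varphi(y^i)>\beta$ for all $i\le l$ and that $a$ satisfies the aggregate cut at step $l$. The latter is trivial for $l=0$. Lemma 2.1, applied to the active piece, gives $\langle g^i,y-y^i\rangle<0$ for all $y\in B(a,\delta)$. Thus $g^i\ne0$ and $a$ is feasible in (3.1).

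It follows that $y^{l+1}$ exists and $\|y^{l+1}-x^0\|\le\|a-x^0\|\le R$. By the optimality condition for a projection, $a$ satisfies the next aggregate cut. By induction, the procedure cannot stop before it finds a point with $\varphi\le\beta$, and the distance estimate holds up to that point. □

At iteration $k\ge1$, we select a constraint level by running $\mathcal B(\varphi_k,\rho_k,k)$ with

$$\varphi_k(y)=\max\{0,\ c(y+\rho_ke_i),\ c(y-\rho_ke_i)\mid i=1,\dots,n\}.$$

Starting from $\tau_0=+\infty$, we put

$$\tau_k=\min\{\tau_{k-1},\ \min_l\varphi_k(y^l)\},\qquad K_k=\{x\mid c(x)\le\tau_k\}.\tag{3.2}$$

**Lemma 3.2** *The following hold.*

(i) *$K_k$ contains a ball of radius $\rho_k/\sqrt n$ centered in $B(x^0,k)$.*

(ii) *$h^*\le\tau_k\le h^*+O(\rho_k)$. If $\operatorname{int}C^*\ne\emptyset$, then $K_k=C^*$ for all large $k$.*

(iii) *If $\operatorname{int}C^*=\emptyset$, then $K_k$ contains no ball of radius $3\rho_k$ centered in $B(x^0,k)$.*

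*Proof* (i) We have $\tau_k=\varphi_m(y)$ for some $m\le k$ and $y\in B(x^0,m)$. The convex set $K_k$ contains the points $y\pm\rho_me_i$, and hence the ball $B(y,\rho_m/\sqrt n)$.

(ii) Since $\tau_k\ge0$ and $K_k\neq\emptyset$, we have $\tau_k\ge h^*$. Lemma 3.1 gives
$$\tau_k\le\max_{B(a,2\rho_k)}h\quad\text{for all }a\in B(x^0,k).\tag{3.3}$$
Apply this to a fixed $a\in C^*$, chosen in the interior if there is one.

(iii) By (i), $\tau_k>h^*$. Suppose that $B(a,3\rho_k)\subseteq K_k$ with $a\in B(x^0,k)$. By (3.3), some $y\in B(a,2\rho_k)$ has $c(y)=\tau_k$. Then $y$ is a local maximizer of $c$, while $c<c(y)$ on $C^*$. This contradicts (2.3). □

To *test a target* $w\in R^p$ at iteration $k$, we run $\mathcal B(H_{k,w},\delta_k,k)$ on the improvement function

$$H_{k,w}(y)=\max\{f_i(y)-w_i,\ c(y)-\tau_k\mid i=1,\dots,p\}.$$

The test *succeeds* if some trial point has $H_{k,w}\le0$, and it then *returns* the first such point.

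**Lemma 3.3** *For every bounded $D\subseteq C^*$ there is $k_0$ with the following property. If $k\ge k_0$, $x\in D$ and $w\ge F(x)+\varepsilon_k\mathbf 1$, then the test of $w$ succeeds and returns a point $y$ with $\|y-x^0\|\le\|x-x^0\|+\rho_k$.*

*Proof* Let $L$ be a common Lipschitz constant of the $f_i$ on $D+B(0,2)$. Take $k_0$ such that $D\subseteq B(x^0,k)$ and $2L\rho_k\le\varepsilon_k$ for all $k\ge k_0$.

Let $b$ be the center in Lemma 3.2(i), and put $a=x+\frac{\rho_k}{2k}(b-x)$. Then $a\in B(x^0,k)$ and $\|a-x\|\le\rho_k$. Convexity gives $B(a,\delta_k)\subseteq K_k$. Since $\delta_k\le\rho_k$, we have $F\le F(x)+2L\rho_k\mathbf 1\le w$ on this ball. Apply Lemma 3.1 with $\beta=0$. □

### 3.2 The method and its convergence

A successful test does not prove that a target lies in $A$, because $K_k$ may be much larger than $C^*$. The method therefore stores a list of targets $z^0,\dots,z^j$ and withdraws the last one when it fails a finer test. Given $M>1$, put

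$$\kappa=\frac{M-1}{M+1},\qquad\kappa_j=\kappa(1-2^{-j}),\qquad G_j=\varepsilon_j\mathbb Z^p\cap[-j,j]^p,$$

$$\Phi_j(z)=\mathbf 1^Tz+\kappa_j\|z-z^j\|_1.$$

We now state the backtracking infeasible multi-objective proximal bundle (BIMPB) method.

**The BIMPB method**

**Step 0 (Initialization)** Choose $x^0\in R^n$ and $M>1$. Set $z^0=F(x^0)$, $j=0$ and $k=1$.

**Step 1 (Updating the constraint level)** Compute $\tau_k$ by (3.2).

**Step 2 (Checking the last target)** Test $z^j+\varepsilon_k\mathbf 1$. If the test succeeds, go to Step 3. Otherwise set $x^k=x^{k-1}$, make the following change, and go to Step 5:

- if $j\ge1$, delete $z^j$ and decrease $j$ by one;
- otherwise, replace $z^0$ by $z^0+\mathbf 1$.

**Step 3 (Updating the iterate)** Test $z^j+(j+1)2^{-j}\mathbf 1$. Among the points returned in Steps 2 and 3 of this iteration, let $x^k$ be one nearest to $x^0$.

**Step 4 (Proximal step)** For each $z\in G_j$ with $\Phi_j(z)<\mathbf 1^Tz^j$, test $z-\varepsilon_k\mathbf 1$. Let $z^{j+1}$ minimize $\Phi_j$ among $z^j$ and those $z$ whose tests succeeded. Append it to the list and increase $j$ by one.

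**Step 5 (Loop)** Increase $k$ by one and go to Step 1.

We add three comments on the method.

(i) It needs no Lipschitz constant, no bound on the solutions, and no knowledge of whether (MOP) is feasible.

(ii) Step 4 is a discrete form of the construction behind Ekeland's variational principle [6]. The strict increase of $\kappa_j$ locates the limit. Allowing each decision to be revised finitely often is an idea from computability theory; compare the basis theorems in [10].

(iii) Iteration $k$ contains at most $2+(2k4^k+1)^p$ tests, each with at most $1+4nk^4\rho_k^{-4}$ trial points. This bound is linear in $n$ but grows rapidly with $k$ and $p$.

Let $j(k)$ be the last index of the list at the start of iteration $k$, so that $j(k)\le k-1$. Call an iteration *serious* if the test in Step 2 succeeds. Step 4 ensures $\Phi_j(z^{j+1})\le\mathbf 1^Tz^j$. Since $\kappa_j$ increases, summation shows that entries on the same list satisfy

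$$\mathbf 1^Tz^m+\kappa_i\|z^m-z^i\|_1\le\mathbf 1^Tz^i,\qquad i\le m.\tag{3.4}$$

Assumption 2.2 is in force in the next four lemmas.

**Lemma 3.4** *The entry $z^0$ changes finitely often. The set $Y$ of all returned points and the set of all entries ever listed are bounded. Moreover:*

(i) *if targets $w^k$ are tested successfully at infinitely many iterations $k$ and converge to $w$ along them, then $w\in A$;*

(ii) *for all large $k$, iteration $k$ is serious whenever $z^{j(k)}\in A$.*

*Proof* Fix $x^*\in C^*$. If $z^0$ changed infinitely often, then eventually $z^0\ge F(x^*)$, and Lemma 3.3 would exclude further changes at large $k$. Let $\bar z^0$ be the final value and put $\alpha=\mathbf 1^T\bar z^0+p$.

By (3.4), every entry and every tested target has coordinate sum at most $\alpha$. A point returned at iteration $k$ therefore satisfies $\mathbf 1^TF\le\alpha$ and $c\le\tau_k$. Since $\tau_k\to h^*$, Assumption 2.2 shows that $Y$ is bounded. Every entry either equals a value of $z^0$ or is bounded below by $F(y)$ for some $y\in Y$. Together with the bound on the sums, this bounds the entries.

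For (i), an accumulation point of the corresponding returned points lies in $C^*$ and satisfies $F\le w$. For (ii), apply Lemma 3.3 to the bounded set
$$D=\{x\in C^*\mid\mathbf 1^TF(x)\le\alpha\}.\tag{3.5}$$
□

**Lemma 3.5** *For every $j$, from some iteration on the list has an entry with index $j$ that is never again changed or deleted. In particular, $j(k)\to\infty$ and there are infinitely many serious iterations.*

*Proof* The case $j=0$ is in Lemma 3.4. Suppose that $z^0,\dots,z^j$ have become permanent. Every later iteration with $j(k)=j$ must be serious, and it creates an entry $z^{j+1}$ in the finite set $G_j\cup\{z^j\}$.

If entries with index $j+1$ were deleted infinitely often, one value $z$ would be created and then deleted infinitely often. Each creation involves a successful test of $z+\varepsilon_k\mathbf 1$ if $z=z^j$, and of $z-\varepsilon_k\mathbf 1$ otherwise. Lemma 3.4(i) gives $z\in A$. By Lemma 3.4(ii), $z$ cannot be deleted at a late iteration, which is a contradiction. □

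Denote the permanent entries by $\bar z^j$.

**Lemma 3.6** *For all large $j$ and all $z\in A$,*
$$\mathbf 1^T\bar z^{j+1}\le\mathbf 1^Tz+\kappa_j\|z-\bar z^{j+1}\|_1+6p\varepsilon_j.\tag{3.6}$$

*Proof* The permanent entry $\bar z^{j+1}$ is created at an iteration $k\ge j+1$. Its predecessor is then $\bar z^j$, since the predecessor cannot change unless its successor is deleted. Let $\Phi_j$ be centered at $\bar z^j$. By the triangle inequality, it suffices to prove
$$\Phi_j(\bar z^{j+1})\le\Phi_j(z)+6p\varepsilon_j.$$

This is immediate if the right side is at least $\mathbf 1^T\bar z^j$. Otherwise $\mathbf 1^Tz\le\alpha$, and so $z\ge F(x)$ for some $x$ in the set $D$ of (3.5). Such vectors $z$ form a bounded set. Thus, for all $j$ beyond a threshold independent of $z$, there is $z'\in G_j$ with
$$z+2\varepsilon_j\mathbf 1\le z'\le z+3\varepsilon_j\mathbf 1.$$

We have $\Phi_j(z')\le\Phi_j(z)+6p\varepsilon_j<\mathbf 1^T\bar z^j$, so Step 4 tests $z'-\varepsilon_k\mathbf 1$. This target is at least $F(x)+\varepsilon_k\mathbf 1$. For large $j$ the test succeeds by Lemma 3.3, and hence $\Phi_j(\bar z^{j+1})\le\Phi_j(z')$. □

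**Lemma 3.7** *Suppose that, for all large $k$,*
$$F(y)+\varepsilon_k\mathbf 1\in A\quad\text{for every point }y\text{ returned at iteration }k.\tag{3.7}$$
*Then all but finitely many iterations are serious.*

*Proof* Choose $k_1$ from which on $z^0$ is permanent and both (3.7) and Lemma 3.4(ii) apply. Let $Z$ be the finite set of entries listed at the start of iteration $k_1$. By (3.7), each later entry either lies in $A$ or equals its predecessor. All later entries therefore lie in $A\cup Z$.

By Lemma 3.4(i), each vector in $Z\setminus A$ passes Step 2 only finitely often. Hence some serious iteration $k\ge k_1$ has $z^{j(k)}\in A$. The entry it creates also lies in $A$, so the next iteration is serious. The claim follows by induction. □

We can now prove the main result.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. For every $x^0\in R^n$ and $M>1$, the BIMPB method generates a bounded sequence $\{x^k\}$ with the following properties.*

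(i) *$h(x^k)\to h^*$, and $F(x^k)$ converges to a vector $\bar w$. Every accumulation point $\bar x$ belongs to $C^*$ and satisfies (1.1). In particular, it is a properly Pareto solution on $C^*$ with constant $(p-1)M$.*

(ii) *The accumulation points lie in a convex set of dimension at most $\max\{n-2,0\}$.*

(iii) *Suppose that $n\le2$, or $\operatorname{int}C^*\ne\emptyset$, or a Hölder error bound holds. Then $\{x^k\}$ converges to the point nearest to $x^0$ in $S=\{x\in C^*\mid F(x)=\bar w\}$. If $\operatorname{int}C^*\ne\emptyset$, in particular under Slater's condition, then $x^k\in C^*$ for all large $k$.*

*Proof* (i) At a serious iteration, $x^k\in Y\cap K_k$ and
$$F(x^k)\le z^{j(k)}+(j(k)+1)2^{-j(k)}\mathbf 1.$$
At the other iterations, $x^k$ is unchanged. Thus $\{x^k\}$ is bounded, $h(x^k)\to h^*$, and each accumulation point $\bar x$ lies in $C^*$ and is a limit along serious iterations.

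Along a further subsequence, $z^{j(k)}$ converges to some $\hat z$. Then $\hat z\ge F(\bar x)$, so $\hat z\in A$. By Lemma 3.5 and (3.4), for every $j$,
$$\mathbf 1^T\hat z+\kappa_{j+1}\|\hat z-\bar z^{j+1}\|_1\le\mathbf 1^T\bar z^{j+1}.$$
Combine this with (3.6) for $z=\hat z$. Since $\kappa_{j+1}-\kappa_j=\kappa2^{-j-1}$, we obtain
$$\|\hat z-\bar z^{j+1}\|_1\le\frac{24p}{\kappa}\,2^{-(j+1)}\quad\text{for all large }j.\tag{3.8}$$

Therefore $\bar w=\lim_j\bar z^j$ exists, and $\hat z=\bar w$ regardless of the subsequence. In particular, $F(\bar x)\le\bar w$. Passing to the limit in (3.6) gives
$$\mathbf 1^T(\bar w-z)\le\kappa\|\bar w-z\|_1\quad\text{for all }z\in A.\tag{3.9}$$
Since $\kappa<1$, the only $z\in A$ with $z\le\bar w$ is $\bar w$. Thus $F(\bar x)=\bar w$ for every accumulation point, and $F(x^k)\to\bar w$.

For $x\in C^*$, let $U$ and $V$ be the sums on the left and right of (1.1). Then (3.9) with $z=F(x)$ reads $U-V\le\kappa(U+V)$, that is, $U\le MV$. This proves (i).

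(ii) and (iii). We have shown that $S=\{x\in C^*\mid F(x)\le\bar w\}$. This is a nonempty closed convex set containing all accumulation points. Let $x^\dagger$ be the projection of $x^0$ onto $S$.

We claim that (3.7) implies $x^k\to x^\dagger$. By Lemma 3.7, all late iterations are serious, so $z^{j(k)}=\bar z^{j(k)}$ for large $k$. By (3.8), the target in Step 3 is eventually at least $\bar w+\varepsilon_k\mathbf 1$. Lemma 3.3 then gives
$$\|x^k-x^0\|\le\|x^\dagger-x^0\|+\rho_k.$$
Hence $x^\dagger$ is the only accumulation point, which proves the claim. We verify (3.7) in three cases.

*Case 1: $\operatorname{int}C^*\ne\emptyset$.* By Lemma 3.2(ii), all points returned at late iterations lie in $C^*$. This gives (3.7) and the last assertion of (iii).

*Case 2: a Hölder error bound holds.* Apply (2.2) on $Y$. A point $y$ returned at iteration $k$ has $\operatorname{dist}(y,C^*)=O(\rho_k^\theta)=o(\varepsilon_k)$, uniformly in $y$. Lipschitz continuity of $F$ on bounded sets gives (3.7).

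*Case 3: $\operatorname{int}C^*=\emptyset$ and $\dim S=n-1$.* Let $P$ be the affine hull of $S$. Choose $a\in S$ and $r,R>0$ with $B(a,r)\cap P\subseteq S$ and $Y\subseteq B(a,R)$. Each $f_i$ is constant on $B(a,r)\cap P$. The first inequality in (2.3), applied at $a$, therefore shows that
$$F\ge\bar w\quad\text{on }P.\tag{3.10}$$

Let $y$ be returned at iteration $k$, and put $d=\operatorname{dist}(y,P)\le R$ and $\beta=\min\{1/4,\ r/(8R)\}$. Suppose $d>0$. Any vector $\xi$ with $\|\xi\|\le\beta d$ can be written as $\xi=\lambda(y-a)+\xi'$, where $\xi'$ is parallel to $P$, $|\lambda|\le\beta$ and $\|\xi'\|\le2\beta R$. Consequently,
$$\frac{a+y}2+\xi=\Big(\frac12+\lambda\Big)y+\Big(\frac12-\lambda\Big)\Big(a+\frac{\xi'}{1/2-\lambda}\Big)\in\operatorname{conv}(S\cup\{y\})\subseteq K_k.$$

For large $k$, Lemma 3.2(iii) forces $d<3\rho_k/\beta$, and this bound is trivial if $d=0$. By (3.10) and Lipschitz continuity, $F(y)+\varepsilon_k\mathbf 1\ge\bar w$ for all large $k$. Since $\bar w\in A$, (3.7) follows.

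If $\dim S\ge n-1$, then Case 1 or Case 3 applies and there is a single accumulation point. Otherwise $\dim S\le n-2$. This proves (ii). When $n\le2$, the second alternative makes $S$ a singleton, which completes (iii). □

A weaker boundedness condition suffices for Pareto optimality.

**Corollary 3.1** *Let Assumption 2.1 hold, and let $\{x\in C^*\mid F(x)\le w\}$ be bounded for every $w\in R^p$. Apply the method to the objectives $\exp f_1,\dots,\exp f_p$. Then $F(x^k)$ converges, every accumulation point is a Pareto solution for $F$ on $C^*$, and Theorem 3.1(ii) and (iii) hold.*

*Proof* Since $(\exp f_i)^\circ(x;d)=\exp(f_i(x))f_i^\circ(x;d)$, the new objectives are $f^\circ$-pseudoconvex. They satisfy Lemma 2.2(ii) and have the same Pareto solutions as $F$. Their limits are positive because $\{x^k\}$ is bounded. Apply Theorem 3.1 and take logarithms. □

## 4 Sharpness results

We now show that the restriction $M>1$ and the dimension $n-2$ are not caused by our choice of method. The argument is a resisting-oracle construction in the sense of [15]. Zhang et al. [21] showed that zero-respecting methods cannot guarantee an approximation of the optimal value of a convex simple bilevel problem within a prescribed number of steps. Here we consider infinite runs in a fixed dimension, and we require (2.1) at every feasible point.

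Fix the objectives. A *local method* chooses, at each step $N$, a query $y^N$ and an output $x^N$. These are functions of a random seed and of the germs of $c$ at $y^1,\dots,y^{N-1}$. Two functions have the same germ at a point if they agree on some neighborhood of it. We assume that queries and outputs are measurable in the seed whenever the answers are supplied by a fixed sequence of functions.

Deterministic methods are included. The BIMPB method and the methods of [16] are local if the selected subgradient depends only on the germ and outputs are repeated between updates.

Let $\mathcal C$ be one of the following two classes.

- **Case A** ($n\ge3$). The class consists of all Lipschitz $f^\circ$-pseudoconvex functions $c$ for which $C$ is nonempty and compact and (2.1) holds at every $x\in C$. Put $q=n-2$ and write $x=(u,s,v)$ with $v\in R^q$.
- **Case B** ($n\ge4$). The class consists of the convex functions with the same properties. Put $q=n-3$ and write $x=(u,s,r,v)$ with $v\in R^q$.

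With linear objectives, every $c\in\mathcal C$ gives a problem satisfying Assumptions 2.1 and 2.2.

**Lemma 4.1** *Suppose that, for every $c\in\mathcal C$, the outputs of a local method almost surely have an accumulation point maximizing $u$ on $C$. Then there are $c\in\mathcal C$ and $\sigma\in R$ such that, almost surely, all points $(0,\sigma,v)$ in Case A, or $(0,\sigma,0,v)$ in Case B, with $v\in[0,1]^q$ are accumulation points.*

*Proof* We proceed in five steps.

*1. A hyperplane that is never queried.* Let $\mathcal G$ be the countable family of functions obtained from affine functions with rational coefficients by finitely many maxima and minima. For each finite sequence in $\mathcal G$ used to answer the queries, the $s$-coordinate of the next query is a random variable. Choose $\sigma$ that is an atom of none of these countably many variables.

Let $I_j$ be a closed interval of length $4^{-j}$, with rational endpoints, containing $\sigma$. Put
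$$\chi(s)=\sup_{j\ge0}\,(1+2^{-j})\operatorname{dist}(s,I_j).$$
This function is convex and Lipschitz, and $|s-\sigma|\le\chi(s)\le2|s-\sigma|$.

The terms converge locally uniformly to $|s-\sigma|$. For $s\ne\sigma$, some term exceeds $|s-\sigma|$, because the $j$th term is at least $(1+2^{-j})(|s-\sigma|-4^{-j})$. Hence $\chi$ is the maximum of finitely many terms near every $s\ne\sigma$.

*2. The constraints.* Let $b(x)$ be the maximum of $\chi(s)$, $|u|-1$, all $|v_i-\frac12|-\frac12$ and, in Case B, $|r-\frac12|-\frac12$. Then $b\ge0$, and $Q=\{b=0\}$ is a box in the hyperplane $s=\sigma$.

Take a sequence $\{v^t\}_{t\ge1}$ of rational points of $[0,1]^q$ that is dense in this cube. Put
$$a_t=4^{-t},\qquad m_t(v)=1-\tfrac12\|v-v^t\|_\infty.$$
On the cube, $\frac12\le m_t\le1$. Let $\eta_1=\frac12$, and let the rational numbers $\eta_{t+1}\in(0,\eta_t/4]$ be chosen later. Define

$$\begin{aligned}\text{Case A:}\quad&\ell_t=u-a_tm_t(v),&&P_t=\min\{\ell_t,\ \eta_t(1+\ell_t)\};\\ \text{Case B:}\quad&\ell_t=\max\{u-a_tr,\ u-a_t^2m_t(v),\ u+6a_tr-9a_t^2\},&&P_t=\eta_t\ell_t.\end{aligned}$$

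Finally, put $c_t=\max\{b,P_1,\dots,P_t\}$ and $c=\sup_tc_t$.

The functions $\ell_t$ are convex and polyhedral, and they converge locally uniformly to $u$. The function $P_t$ has the sign of $\ell_t$, and
$$P_t^+\ge\eta_t\ell_t^+,\qquad P_t(x)\le\eta_t(1+3\|x\|).\tag{4.1}$$

*3. The functions $c_t$ and $c$ belong to $\mathcal C$.* They have a common Lipschitz constant. Their feasible sets are closed subsets of $Q$ containing the points in the statement. In Case B they are convex.

In Case A, $P_t$ is an increasing function of $\ell_t$ with slopes at least $\eta_t$. Thus $P_t(y)<P_t(x)$ implies $P_t^\circ(x;y-x)\le\eta_t\ell_t^\circ(x;y-x)<0$, and $c_t$ is $f^\circ$-pseudoconvex. If $c(y)<c(x)$, then $c(x)>0$, so by (4.1) $c=c_t$ near $x$ for some $t$. Since $c_t(y)\le c(y)<c_t(x)$, the function $c$ is $f^\circ$-pseudoconvex too.

The feasible set $C_t$ of $c_t$ is a nonempty polytope. By Hoffman's theorem [9], the distance to it is at most a constant times the largest violation of its defining linear inequalities. By (4.1), this distance is at most a constant times $c_t$. If $x\in C_t$ and $c_t^\circ(x;d)\le0$, it follows that $\operatorname{dist}(x+\lambda d,C_t)=o(\lambda)$ as $\lambda\downarrow0$. So $c_t$ satisfies (2.1).

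Now let $x$ be feasible for $c$, so that $u\le0$. If $u<0$, then $c=c_t$ near $x$ for large $t$, and (2.1) holds. Suppose that $u=0$ and $c^\circ(x;d)\le0$. Since $c\ge b$, the vector $d$ is a feasible direction for $Q$ at $x$.

In Case A, $C=Q\cap\{u\le0\}$, so we need only show $d_u\le0$. The points
$$\xi^t=(a_tm_t(v)+\eta_t/2,\ \sigma,\ v)\in Q$$
converge to $x$. At $\xi^t$ we have $P_i\le\ell_i\le\ell_t=\eta_t/2$ for $i<t$, and $P_i\le2\eta_i\le\eta_t/2$ for $i>t$. Also, $P_t=\ell_t$ near $\xi^t$. Hence $c(\xi^t)=\ell_t(\xi^t)$, and for small $\lambda>0$,
$$c(\xi^t+\lambda d)-c(\xi^t)\ge\lambda(d_u-a_t\|d\|).$$
Therefore $d_u\le c^\circ(x;d)\le0$.

In Case B, $6a_tr\le9a_t^2$ for all $t$, so $r=0$. From $c(x+\lambda d)\ge\eta_t\lambda(d_u-a_td_r)$ we get $d_u\le a_td_r$ for all $t$, and hence $d_u\le0$. Since $-r^2+6a_tr-9a_t^2\le0$ for every $r$, the set $C$ contains $Q\cap\{u+r^2\le0\}$. Thus $x+\lambda d-\lambda^2d_r^2e_1\in C$ for small $\lambda>0$, and $d\in T_C(x)$.

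*4. The maximizers of $u$ on $C_t$.* Let $\pi^t=(0,\sigma,v^t)$ in Case A and $\pi^t=(0,\sigma,0,v^t)$ in Case B.

In Case A, the unique maximizer is $(a_t,\sigma,v^t)$. In Case B, the point $(a_t^2,\sigma,a_t,v^t)$ lies in $C_t$. The inequality $\ell_t\le0$ then shows that every maximizer has $u=a_t^2$, $v=v^t$ and $0\le r\le4a_t/3$. In both cases, all maximizers lie within $2a_t$ of $\pi^t$.

*5. The choice of $\eta_{t+1}$.* Suppose that $\eta_1,\dots,\eta_t$ are fixed, and run the method on $c_t$. At each point with $s\ne\sigma$, the germ of $c_t$ is that of a member of $\mathcal G$. The event that there is a first query with $s=\sigma$ is therefore contained in a countable union of null events.

By this fact, Step 4 and the hypothesis, we can choose first $N_t$ and then $\eta_{t+1}$ so that the following event $E_t$ has probability at least $1-2^{-t}$:

- some output $x^N$ with $t\le N\le N_t$ lies within $3a_t$ of $\pi^t$;
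- each of the first $N_t$ queries $y$ has an $s$-coordinate satisfying $|s-\sigma|>\eta_{t+1}(1+3\|y\|)$.

By (4.1), on $E_t$ the functions $c$ and $c_t$ agree near each of these queries, whatever the later choices are. The runs on $c$ and $c_t$ with the same seed thus coincide up to step $N_t$.

By the Borel–Cantelli lemma, almost surely all but finitely many $E_t$ occur. Every point of $[0,1]^q$ is an accumulation point of $\{v^t\}$, and the conclusion follows. □

**Theorem 4.1** *Let $\mathcal C$ be the class in Case A ($n\ge3$) or Case B ($n\ge4$).*

(i) *For every $p\ge1$ there are linear objectives with the following property. Suppose that a local method almost surely has a weakly Pareto accumulation point for every $c\in\mathcal C$. Then, for some $c\in\mathcal C$, its accumulation points almost surely contain a cube of dimension $n-2$ in Case A, and $n-3$ in Case B.*

(ii) *For every $p\ge2$ there are linear objectives for which no local method almost surely produces, for all $c\in\mathcal C$, a bounded sequence satisfying Theorem 3.1(i) with $M=1$.*

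*Proof* (i) Take $f_i=-u$ for all $i$. The weakly Pareto solutions are the maximizers of $u$ on $C$, so Lemma 4.1 applies.

(ii) Take $f_1=-u+v_1$, $f_2=-u-v_1$ and $f_i=-u$ for $i>2$. With $M=1$, inequality (1.1) says that $\bar x$ minimizes $\mathbf 1^TF=-pu$ on $C$. Such a method would therefore satisfy the hypothesis of Lemma 4.1. For the resulting $c$, the sequence $f_1(x^N)-f_2(x^N)$ almost surely accumulates at every point of $[0,2]$. Hence $F(x^N)$ does not converge. □

In particular, for $n\ge3$, pseudoconvexity and (2.1) do not allow any local method to guarantee convergence of its iterates to a weakly Pareto solution. Some further hypothesis, such as one of those in Theorem 3.1(iii), is needed.

## 5 Conclusion

For $f^\circ$-pseudoconvex problems satisfying Assumptions 2.1 and 2.2, the BIMPB method makes the objective vectors converge to a properly Pareto value on the set of least constraint violation. It needs neither a feasible starting point nor a constraint qualification. For $n\ge3$, the dimension bound $n-2$ and, when $p\ge2$, the range $M>1$ cannot be improved by any local method, even under (2.1).

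Two questions remain open. For convex constraints satisfying (2.1) and $n\ge4$, we have not determined whether the optimal dimension is $n-3$ or $n-2$. We also do not know whether the same guarantees can be obtained at a practical cost.
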